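\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\dl}{\textsf{d}$\mathcal{L}$\xspace}
\newcommand{\qdl}{Q\textsf{d}$\mathcal{L}$\xspace}
\newcommand{\qdtl}{QdTL\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\fly}{\mathit{fly}}
\newcommand{\Ev}{\mathrm{Ev}}

\title{The Exact Complexity of Eventual Separation in Quantified Differential Temporal Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to verify that a fleet of aircraft is separated at some moment. We take the air traffic specifications with which Hou illustrates quantified differential temporal dynamic logic (\qdtl), allow any semialgebraic precondition on pairs of aircraft, and ask for separation \emph{eventually} instead of \emph{always}. For straight flight at unit speed, the ``always'' version is decidable. Over one unit of time, validity of the ``eventually'' version is $\Pi^0_1$-complete if separation means distance at least~$2$, $\Pi^1_2$-complete if it means distance greater than~$2$, and $\Pi^2_1$-complete if it means distinct positions. Over unbounded time, the first problem becomes $\Pi^1_1$-complete and the other two keep their complexity. All lower bounds hold for straight flight at unit speed. The $\Pi^0_1$ result holds for finite fleets and excludes a computable cutoff. The others need infinite fleets, which the semantics of \qdtl admits. In that semantics, no sound effective calculus is complete relative to ordinary differential equations, and one of these specifications is valid exactly if the continuum hypothesis fails.
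\end{abstract}

\section{Introduction}
A correctness argument for air traffic has to cover every number of aircraft. \emph{Distributed hybrid systems} model such unbounded collections of moving agents, and \emph{quantified differential dynamic logic} (\qdl) reasons about the states they reach~\cite{Platzer12}. Hou's \emph{quantified differential temporal dynamic logic} (\qdtl) adds operators $\Box$ and $\Diamond$ for the states passed on the way~\cite{Hou}. Its case study proves formulas of the shape
\begin{equation}\label{eq:always}
\forall i,j\ \CC(i,j)\ \rightarrow\ [\fly]\,\Box\ \forall i,j\ \PP(i,j).
\end{equation}
They say that aircraft that are pairwise compatible at the start remain pairwise separated throughout the flight.

Hou's calculus also treats $\langle\alpha\rangle\Diamond\phi$, and is stated to be complete for both kinds of formulas relative to an oracle for quantified differential equations. Additional rules address $[\alpha]\Diamond\phi$. One would like to improve on this with a weaker oracle, such as ordinary differential equations, or with no oracle at all for formulas as simple as the case study. For~\eqref{eq:always} with straight flight this is possible: every violation is caused by two aircraft, so real arithmetic decides validity.

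In this paper, we show that neither improvement is possible for
\begin{equation}\label{eq:eventually}
\forall i,j\ \CC(i,j)\ \rightarrow\ \langle\fly\rangle\,\Diamond\ \forall i,j\ \PP(i,j).
\end{equation}
The program and the postcondition are fixed, and only the quantifier-free condition $\CC$ varies. The aircraft have no controllers, pointers or data fields, and they do not communicate.

A counterexample to~\eqref{eq:eventually} has to cover the whole duration of the flight with conflicts. Depending on the inequality in $\PP$, two aircraft that pass each other are in conflict during an open interval, during a closed interval, or at a single instant. A cover of $[0,1]$ by such sets can be reduced to a finite one in the first case and to a countable one in the second, and has the size of the continuum in the third. We prove that the upper bounds suggested by these sizes are all attained. Our contributions are the following.
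\begin{itemize}
\item We determine the exact complexity of~\eqref{eq:eventually} for three separation conditions, in bounded and in unbounded time. The lower bounds use only straight flight at unit speed.
\item We show that, for the separation condition of~\cite{Hou} and one unit of time, validity is not recursively enumerable even over finite fleets.
\item We show that, when arbitrary fleets are admitted as in~\cite{Hou}, the oracle cannot be replaced by ordinary differential equations or by true second-order arithmetic. We also obtain an instance of~\eqref{eq:eventually} whose validity is equivalent to the failure of the continuum hypothesis.
\end{itemize}

\section{Related Work}
Platzer~\cite{Platzer12} proved that the discrete, continuous and structural fragments of \qdl each define integer arithmetic and so have no complete effective calculus. Hou~\cite[Sect.~8]{Hou} notes that liveness specifications are $\Sigma^1_1$-hard, since they express recurrence in Turing machines. We raise the latter bound beyond the analytical hierarchy, using one fixed program without loops. The aircraft model is that of~\cite{Hou,Platzer11}. Jeannin and Platzer~\cite{JP} give rules for nested temporal operators in systems of fixed dimension.

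For parameterized hybrid systems, small model and decidability results for safety are due to Johnson and Mitra~\cite{JM} and to Damm, Horbach and Sofronie-Stokkermans~\cite{DHS}. A gap between decidable safety and undecidable liveness is known for timed networks~\cite{AJ}. That result uses synchronizing processes and infinite executions, whereas our gap appears without any interaction and within one unit of time.

In fixed dimension, Abou El Wafa and Platzer~\cite{AP} obtain completeness without an oracle for robust reachability, where goals are strict inequalities and universal quantifiers range over compact sets. Our preconditions are not robust in this sense, and here the strict distance bound is harder than the weak one.

Arithmetic with uninterpreted symbols is known to be highly undecidable. Halpern~\cite{Halpern} proved $\Pi^1_1$-completeness for Presburger arithmetic with a unary predicate, and Horbach, Voigt and Weidenbach~\cite{HVW} treat small quantifier prefixes by encoding counter machines. Such encodings reach the next memory cell through a term like $P(x+1)$. Our formulas have no uninterpreted symbols with numerical arguments, and $\CC$ can only forbid aircraft or pairs of aircraft. Fortin et al.~\cite{FKTZ} prove that satisfiability of HyperCTL$^\ast$ is $\Sigma^2_1$-complete. Like them, we obtain upper bounds by first bounding the size of models.

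\section{Syntax of Separation Properties}
We recall only the part of \qdtl that we need.

\subsection{Flight Programs}
An aircraft $i$ of sort $A$ has a position $x(i)=(x_1(i),x_2(i))$, a velocity $d(i)=(d_1(i),d_2(i))$ and a constant angular velocity $\omega(i)$. These five reals form its \emph{state}. It moves according to
\[
\mathcal F(i)\ \equiv\ x_1(i)'=d_1(i),\ x_2(i)'=d_2(i),\ d_1(i)'=-\omega(i)d_2(i),\ d_2(i)'=\omega(i)d_1(i).
\]
We use the two programs of~\cite[Sect.~5]{Hou}, with the time bound set to $1$:
\begin{align*}
\fly_\infty&\ \equiv\ \forall i{:}A\ \mathcal F(i),\\
\fly_1&\ \equiv\ t:=0;\ \ \forall i{:}A\ \mathcal F(i),\,t'=1\ \&\ t\le1;\ \ ?(t=1).
\end{align*}
The first flies for any duration. The second flies for at most one unit of time and terminates only if it has used all of it. Their \emph{horizons} are $J_\infty=[0,\infty)$ and $J_1=[0,1]$.

\subsection{Compatibility and Separation Formulas}
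A \emph{compatibility condition} $\CC(i,j)$ is a Boolean combination of $i=j$ and of polynomial inequalities, with integer coefficients, in the states of $i$ and $j$. It is \emph{straight} if $\CC(i,i)$ implies $\omega(i)=0$ and $\|d(i)\|=1$. The three \emph{separation conditions} are
\begin{align*}
\PP_{\ge}(i,j)&\ \equiv\ i=j\ \vee\ \|x(i)-x(j)\|^2\ge4,\\
\PP_{>}(i,j)&\ \equiv\ i=j\ \vee\ \|x(i)-x(j)\|^2>4,\\
\PP_{\ne}(i,j)&\ \equiv\ i=j\ \vee\ \|x(i)-x(j)\|^2>0.
\end{align*}
The first is the condition of~\cite{Hou} with protected zone $2$. For $T\in\{1,\infty\}$ and a separation condition $\PP$, \emph{eventual separation} is the formula
\[
\Ev(\CC,\PP,T)\ \equiv\ \forall i,j\ \CC(i,j)\ \rightarrow\ \langle\fly_T\rangle\Diamond\ \forall i,j\ \PP(i,j).
\]
Here $\forall i,j$ ranges over the existing aircraft, which \qdtl marks by $\mathsf E(i)=1$. Sorts are arbitrary infinite sets in~\cite{Hou}, so any finite or infinite number of aircraft may exist. Our lower bounds also hold for quantifiers over the whole sort, because all our counterexamples can be taken infinite.

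\section{Semantics of Separation Properties}
The formula $[\alpha]\Box\phi$ holds if $\phi$ is true at all states of all traces of $\alpha$ from the current state, and $\langle\alpha\rangle\Diamond\phi$ holds if $\phi$ is true at some state of some such trace. The equations $\mathcal F(i)$ are linear and uncoupled, so every aircraft has a unique trajectory, defined for all time. This gives validity a geometric description.

\begin{definition}[Fleets and Countermodels]
A \emph{fleet} is a family of initial states in $\R^5$, indexed by a set of aircraft. It is \emph{compatible} if $\CC(i,j)$ holds for all its aircraft $i,j$, including $i=j$. Two aircraft are in \emph{conflict} at time $t$ if their positions at time $t$ falsify $\PP$. A \emph{countermodel} of $\Ev(\CC,\PP,T)$ is a compatible fleet that has a conflict at every time in $J_T$.
\end{definition}
Thus $\Ev(\CC,\PP,T)$ is valid iff it has no countermodel. Every subfleet of a compatible fleet is compatible.

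The program $\fly_1$ has exactly one terminating trace from each state, and this trace passes through all of $J_1$. In the finitary liveness semantics of~\cite[Sect.~8]{Hou}, which considers only terminating traces, $[\fly_1]\Diamond\,\forall i,j\,\PP(i,j)$ is therefore equivalent to $\langle\fly_1\rangle\Diamond\,\forall i,j\,\PP(i,j)$. Our results for $T=1$ apply to both.

For comparison, permanent separation is easy.
\begin{proposition}\label{prop:always}
Validity of~\eqref{eq:always} is decidable for straight $\CC$, for both programs and all three separation conditions.
\end{proposition}

\section{Complexity of Eventual Separation}
We use the arithmetical and analytical hierarchies as in~\cite{Rogers}. A subset of $\N$ is $\Sigma^2_1$ if it is defined by existential quantifiers over sets of reals followed by a formula of second-order arithmetic, and $\Pi^2_1$ if its complement is $\Sigma^2_1$. Completeness refers to computable many-one reductions.

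\begin{theorem}[Complexity of Eventual Separation]\label{thm:main}
For fixed $\PP$ and $T$, the set of compatibility conditions $\CC$ for which $\Ev(\CC,\PP,T)$ is valid, over fleets of arbitrary cardinality, is complete for the following class.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 &\quad\PP_\ge\quad&\quad\PP_>\quad&\quad\PP_{\ne}\quad\\ \hline
T=1&\Pi^0_1&\Pi^1_2&\Pi^2_1\\
T=\infty\ &\Pi^1_1&\Pi^1_2&\Pi^2_1
\end{array}
\]
The same holds when $\CC$ is required to be straight.
\end{theorem}
The upper bounds are proved in Appendix~\ref{app:upper}. The next section presents the constructions for the lower bounds, whose proofs are in Appendices~\ref{app:zones} and~\ref{app:points}.

\section{Computation by Covering Time with Conflicts}\label{sec:constructions}
By \emph{semialgebraic} we mean first-order definable without parameters in the ordered field $\R$. Truth of such formulas is decidable and their quantifiers can be eliminated effectively~\cite{Tarski}. Hence we may use real quantifiers when we describe a compatibility condition.

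\subsection{Encounters and Windows}
A \emph{window} is a pair of reals $a,b$ with $0<b-a\le2$. We read it as the open interval $(a,b)$ when working with $\PP_\ge$ and as the closed interval $[a,b]$ when working with $\PP_>$. A \emph{window system} is a semialgebraic binary relation $R$ on windows. A \emph{clique} is a set $S$ of windows with $R(w,w')$ for all $w,w'\in S$, including $w=w'$.

\begin{lemma}[Encounters]\label{lem:encounter}
From a window system $R$ one can compute a straight condition $\CC$ such that, for $\PP\in\{\PP_\ge,\PP_>\}$ and $T\in\{1,\infty\}$, the formula $\Ev(\CC,\PP,T)$ has a countermodel iff some clique covers $J_T$. A finite covering clique gives a finite countermodel.
\end{lemma}
A window is realized by two aircraft that pass each other in opposite directions. Their lateral offset sets the length of the conflict, so short windows do not require high speeds. Their heading encodes the place of the encounter. As a result, the window can be read off from either aircraft alone, and a condition on two aircraft can compare two encounters.

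\subsection{Runs of Counter Machines}
A \emph{machine} has $k\ge2$ counters over $\N$, initially $0$, a finite set of control states, one of them initial, and a finite set $E$ of transitions. A transition $e$ has a source, a target and, for each counter $l$, a relation $\rho_{e,l}(y,y')$ between its old and new values. This relation is one of
\[
y'=y,\qquad y'=y+1,\qquad y'=y-1,\qquad y=y'=0,\qquad \mathit{true}.
\]
The last one \emph{guesses} a number. Some transitions are marked as \emph{printing} the old value of counter $1$. Deterministic machines without guesses compute all recursive functions, and their halting problem is $\Sigma^0_1$-complete~\cite{Minsky}.

A \emph{cell} is a tuple $c=(n,l,e,y)$ with a real \emph{address} $n\ge1$, a counter $l\in\{1,\dots,k\}$, a transition $e\in E$ and a real \emph{value} $y\ge0$. Put $\kappa(s)=s/(1+s)$. Number the pairs $(l,e)$ by $\#(l,e)\in\{1,\dots,k|E|\}$ and let
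\[
\delta(c)=\frac{\#(l,e)+\kappa(y)}{2k|E|+2}\ \in\ (0,\tfrac12).
\]
The \emph{window of} $c$ has endpoints $n$ and $n+1+\delta(c)$. It determines $c$ semialgebraically. A set of cells is \emph{coherent} if all its members $c=(n,l,e,y)$ and $c'=(n',l',e',y')$ satisfy the following conditions.
\begin{enumerate}
\item[(C1)] If $n<k+1$, then $n=l$, $y=0$, and the source of $e$ is initial.
\item[(C2)] If $n\le n'<n+2$, then $c=c'$ or $n'=n+1$.
\item[(C3)] If $n'=n+1$, then either $l'=l+1$ and $e'=e$, or else $l=k$, $l'=1$ and the source of $e'$ is the target of $e$.
\item[(C4)] If $n'=n+k$, then $\rho_{e,l}(y,y')$.
\item[(C5)] $y'+1\notin(n,n+1)$.
\end{enumerate}
If a run takes transitions $e_0,e_1,\dots$ and counter $l$ has value $y_{\tau,l}$ before $e_\tau$, then the \emph{cells of the run} are the tuples $(k\tau+l,l,e_\tau,y_{\tau,l})$. They form a coherent set. None of the conditions requires a cell to exist. That is enforced by the need to cover time.

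\begin{lemma}[Runs]\label{lem:runs}
A coherent set of cells whose open or closed windows cover $[\frac32,\infty)$ is the set of cells of an infinite run.
\end{lemma}
This leads to the two lower bounds for $\PP_\ge$. For $\PP_>$ we let the run, which occupies $[1,\infty)$, print a list of intervals that must not be used for covering $[0,1)$. Whether the remaining closed intervals still cover $[0,1)$ can express that a tree is well-founded. Together with the choice of the run, this gives $\Sigma^1_2$-hardness for the existence of a countermodel.

\subsection{Point Collisions and Pair Systems}
For $\PP_{\ne}$ we arrange that each instant needs its own pair of aircraft. Their headings then describe an arbitrary real function of time, of which $\CC$ sees two values at once.

\begin{definition}[Pair System]
A \emph{pair system} consists of unknown functions $f_1,\dots,f_r:[0,\infty)\to\R$ and finitely many conditions
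\[
\forall s,s'\ge0\quad\Phi\bigl(s,f_a(s),s',f_b(s')\bigr),
\]
each with its own indices $a,b$ and semialgebraic $\Phi$. No regularity is required of a solution.
\end{definition}

\begin{lemma}[Collisions]\label{lem:collision}
From a pair system and $T\in\{1,\infty\}$ one can compute a straight condition $\CC$ such that $\Ev(\CC,\PP_{\ne},T)$ has a countermodel iff the system has a solution. For $T=1$, the condition confines all initial positions to the closed unit disc.
\end{lemma}

\begin{lemma}[Expressiveness of Pair Systems]\label{lem:pair}
From a first-order sentence whose vocabulary contains $<$, one can compute a pair system that has a solution iff the sentence has a model whose underlying ordered set is $([0,1),<)$.
\end{lemma}
Even a composition $h=f\circ g$ involves three function values, which is one too many for a pair system. We check it one binary digit at a time and carry the digit in the sign of an auxiliary function. Cantor's interleaving of digits then reduces several variables to one.

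\section{Limits of Axiomatization}
An \emph{effective calculus} is a recursively enumerable set of rule instances, each with finitely many premises. It is \emph{sound} if its rules preserve validity. An \emph{oracle} is a set of valid formulas that may be used as additional axioms.

\begin{corollary}[Necessary Oracles]\label{cor:oracle}
Let $\Pi^a_b$ be the class that Theorem~\ref{thm:main} assigns to $\PP$ and $T$. If a sound effective calculus derives from an oracle $O$ every valid formula $\Ev(\CC,\PP,T)$ with straight $\CC$, then $O$ is not $\Sigma^a_b$. In particular:
\begin{enumerate}
\item For $\PP_\ge$ and $T=1$, some oracle is necessary.
\item For $\PP_{\ne}$ and $T=1$, no oracle that many-one reduces to true second-order arithmetic suffices. This includes the set of valid formulas of differential dynamic logic \emph{\dl}~\cite{Platzer08}, and its fragment for ordinary differential equations.
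\end{enumerate}
\end{corollary}
So the word ``quantified'' cannot be removed from the relative completeness theorem of~\cite{Hou}, whatever sound effective rules are added.

\begin{corollary}[Continuum Hypothesis]\label{cor:ch}
There is a straight condition $\CC$ for which ZFC proves that $\Ev(\CC,\PP_{\ne},1)$ is valid iff the continuum hypothesis fails.
\end{corollary}

\section{Finite Fleets and Bounded Airspace}
Five entries of Theorem~\ref{thm:main} depend on infinite fleets. The entry for Hou's separation condition in bounded time does not, but it needs an unbounded airspace.

\begin{theorem}[Restricted Fleets]\label{thm:finite}
Consider only straight conditions $\CC$.
\begin{enumerate}
\item Over finite fleets, validity of $\Ev(\CC,\PP,T)$ is $\Pi^0_1$-complete for $T=1$ and $\PP\in\{\PP_\ge,\PP_>\}$. In these two cases, no computable function of $\CC$ bounds the size of a smallest finite countermodel. In the other four cases, validity over finite fleets is decidable.
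\item Let $T=1$ and $\PP\in\{\PP_\ge,\PP_>\}$, and let $\CC$ confine initial positions to $[-B,B]^2$ for an integer $B\ge1$. If there is a countermodel, there is one with at most $256B^2$ aircraft. Validity is decidable for such conditions.
\end{enumerate}
\end{theorem}
By Lemma~\ref{lem:collision}, bounding the airspace does not lower the complexity for $\PP_{\ne}$ and $T=1$.

\section{Conclusions and Future Work}
For straight flight at unit speed, permanent separation is a decidable question about two aircraft. Eventual separation is not axiomatizable even for finite fleets in bounded time. In the full semantics of \qdtl, its complexity ranges from $\Pi^0_1$ to $\Pi^2_1$ according to a single inequality in the postcondition.

Our preconditions are built for the purpose and rely on exact equalities. The results limit general proof methods and do not say that a particular maneuver is hard to verify. It remains to find natural classes of preconditions, for example with a positive tolerance in every constraint, for which eventual separation is decidable in an unbounded airspace.

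\begin{thebibliography}{99}
\bibitem{AJ} P.~A. Abdulla and B.~Jonsson. Model checking of systems with many identical timed processes. \emph{Theor. Comput. Sci.}, 290(1):241--264, 2003.
\bibitem{AP} N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
\bibitem{DHS} W.~Damm, M.~Horbach, and V.~Sofronie-Stokkermans. Decidability of verification of safety properties of spatial families of linear hybrid automata. In \emph{FroCoS}, LNCS, pages 186--202. Springer, 2015.
\bibitem{FKTZ} M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann. HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^\ast$ satisfiability is $\Sigma^2_1$-complete. arXiv:2105.04176, 2021.
\bibitem{Halpern} J.~Y. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. \emph{J. Symb. Log.}, 56(2):637--642, 1991.
\bibitem{HVW} M.~Horbach, M.~Voigt, and C.~Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.
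\bibitem{Hou} P.~Hou. Quantified differential temporal dynamic logic for verifying properties of distributed hybrid systems. arXiv:1207.2531, 2012.
\bibitem{JP} J.-B. Jeannin and A.~Platzer. dTL$^2$: Differential temporal dynamic logic with nested temporalities for hybrid systems. In \emph{IJCAR}, volume 8562 of \emph{LNCS}. Springer, 2014.
\bibitem{JM} T.~T. Johnson and S.~Mitra. A small model theorem for rectangular hybrid automata networks. In \emph{FMOODS/FORTE}, volume 7273 of \emph{LNCS}. Springer, 2012.
\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Platzer08} A.~Platzer. Differential dynamic logic for hybrid systems. \emph{J. Autom. Reas.}, 41(2):143--189, 2008.
\bibitem{Platzer11} A.~Platzer. Quantified differential invariants. In \emph{HSCC}. ACM, 2011.
\bibitem{Platzer12} A.~Platzer. A complete axiomatization of quantified differential dynamic logic for distributed hybrid systems. \emph{Log. Methods Comput. Sci.}, 8(4), 2012.
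\bibitem{Rogers} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Sierpinski} W.~Sierpi\'nski. \emph{Hypoth\`ese du continu}. Monografie Matematyczne, 1934.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Weihrauch} K.~Weihrauch. \emph{Computable Analysis}. Springer, 2000.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}
\begin{proof}[of Proposition~\ref{prop:always}]
If a compatible fleet has a conflict at some time in $J_T$, so does the subfleet of the two aircraft involved. For straight $\CC$, the position at time $t$ is $x(i)+t\,d(i)$. The existence of such a pair is thus a sentence of real arithmetic. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, upper bounds]
The position $x^t(i)$ of aircraft $i$ at time $t$ is $x(i)+\int_0^t\mathrm{Rot}(\omega(i)s)\,d(i)\,\mathrm ds$, where $\mathrm{Rot}(\vartheta)$ is rotation by $\vartheta$. Integration and maximization over compact intervals preserve computability of real functions~\cite{Weihrauch}. So $x^t(i)$ is computable from $t$ and the initial state, and
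\[
g_{n,N}(z)=\max_{0\le t\le N}\ \min_{1\le i<j\le n}\|x^t(i)-x^t(j)\|
\]
is a computable, hence continuous, function of the initial states $z\in\R^{5n}$, uniformly in $n\ge2$ and $N$. We bound the complexity of having a countermodel.
\begin{itemize}
\item $\PP_\ge$, $T=1$. The conflict times of a pair form an open set. By compactness, every countermodel has a finite subfleet that is a countermodel. So one exists iff $g_{n,1}(z)<2$ for some $n$ and some compatible $z\in\R^{5n}$. The compatible $z$ form a semialgebraic set. Its points with algebraic coordinates are dense in it, since its intersection with a rational box, if nonempty, contains such a point~\cite{Tarski}. By continuity it suffices to search through algebraic $z$. For these, compatibility is decidable and $g_{n,1}(z)<2$ is semidecidable. This gives $\Sigma^0_1$.

\item $\PP_\ge$, $T=\infty$. Applying compactness to each $[0,N]$ reduces a countermodel to an at most countable one, which a single real can code. Compatibility is arithmetical in the code. So is the covering property, which says that for every $N$ there is an $n$ such that the first $n$ aircraft satisfy $g_{n,N}<2$. This gives $\Sigma^1_1$.

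\item $\PP_>$. Suppose that a countermodel is uncountable. The space $C([0,N],\R^2)$ is separable, so for each $N$ two distinct aircraft stay at distance less than $2$ throughout $[0,N]$. These pairs form an at most countable countermodel. Hence a countermodel exists iff there is a code of a compatible, at most countable fleet such that for every real $t\in J_T$ some pair is in conflict at $t$. This is $\Sigma^1_2$.

\item $\PP_{\ne}$. Choose one conflicting pair for each $t\in J_T$. The resulting countermodel can be indexed by a set of reals, so it is a subset of $\R^6$. Being a countermodel is expressed by quantifiers over reals. This gives $\Sigma^2_1$. \qed
\end{itemize}
\end{proof}

\section{Proofs of the Lower Bounds for Protected Zones}\label{app:zones}
\subsection{Proofs for Encounters and Runs}
For $\lambda\in\R$ let $u_\lambda=(1,\lambda)/\sqrt{1+\lambda^2}$ and $u_\lambda^\perp=(-\lambda,1)/\sqrt{1+\lambda^2}$.

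\begin{proof}[of Lemma~\ref{lem:encounter}]
For a window $w$ with endpoints $a,b$, put $m=(a+b)/2$ and $h=\sqrt{1-(b-a)^2/4}$. For $\lambda\in\R$ and $\varepsilon\in\{1,-1\}$, consider the straight unit-speed trajectory
\[
\gamma_{w,\lambda,\varepsilon}(t)=(\lambda,0)+\varepsilon\bigl(h\,u_\lambda^\perp+(t-m)\,u_\lambda\bigr).
\]
Its velocity $\varepsilon u_\lambda$ determines $\varepsilon$ and $\lambda$. Its initial position then determines $h$ and $m$, and hence $w$. All these dependencies are semialgebraic. Call two such aircraft \emph{partners} if they have the same $w$ and $\lambda$ and opposite $\varepsilon$. The squared distance of partners at time $t$ is
\[
4\bigl(h^2+(t-m)^2\bigr)=4+4(t-a)(t-b).
\]
So they violate $\PP_\ge$ exactly on $(a,b)$ and $\PP_>$ exactly on $[a,b]$.

Let $\CC(i,j)$ state that
\begin{itemize}
\item both aircraft have $\omega=0$ and trajectories of the above form,
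\item their windows are related by $R$, and
\item if $i\ne j$ and they are not partners, their distance exceeds $2$ at all times.
\end{itemize}
The windows of a compatible fleet form a clique, and every conflict time lies in one of them. Hence a countermodel yields a covering clique.

Conversely, let a clique cover $J_T$. We may assume that it is at most countable. Indeed, the union $U$ of the interiors of its windows is the union of countably many of these interiors. Any other covered point is an endpoint of a component of $U$, and there are only countably many of those.

Enumerate the windows as $w_0,w_1,\dots$, with repetitions if an infinite fleet is wanted. We realize $w_n$ by the partners $\gamma_{w_n,\lambda_n,\pm1}$, choosing $\lambda_n$ inductively. It suffices to show that, for a fixed window $w$ and a fixed earlier trajectory $\gamma$, both trajectories $\gamma_{w,\lambda,\pm1}$ always have distance greater than $2$ from $\gamma$ once $\lambda$ is large. The velocity $d$ of $\gamma$ satisfies $|d_2|<1$, and
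\[
\gamma_{w,\lambda,\varepsilon}(t)-\gamma(t)=(\lambda,0)+t(\varepsilon u_\lambda-d)+v,
\]
where $\|v\|\le K:=1+|m|+\|\gamma(0)\|$. For large $\lambda$, the second coordinate of $\varepsilon u_\lambda-d$ has absolute value at least $\eta:=(1-|d_2|)/2$. If the distance at time $t$ is at most $2$, the second coordinate gives $|t|\le(K+2)/\eta$. The first then gives $\lambda\le K+2+2(K+2)/\eta$, which fails for large $\lambda$.

The resulting fleet is compatible and has a conflict at every time in $J_T$. It is finite if the enumeration is. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:runs}]
By (C2), distinct cells of a coherent set have distinct addresses. Moreover, for every integer $N\ge0$:
\begin{quote}
$(\ast)$\ If the addresses $1,\dots,N$ occur, then every address below $N+2$ belongs to $\{1,\dots,N+1\}$.
\end{quote}
For $N=0$ this follows from (C1). For $N\ge1$ and an address $n'<N+2$, choose $n\in\{1,\dots,N\}$ with $n\le n'<n+2$ and apply (C2).

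Suppose that $1,\dots,N$ occur. A cell whose window contains $N+\frac32$ has its address in $\{1,\dots,N+1\}$ by $(\ast)$. The windows with addresses at most $N$ end before $N+\frac32$, so $N+1$ occurs. By induction and $(\ast)$, the addresses are exactly the positive integers. By (C5), all values are now natural numbers. By (C1) and (C3), the cell at address $k\tau+l$ has the form $(k\tau+l,l,e_\tau,y_{\tau,l})$, where $e_0,e_1,\dots$ is a path from the initial state and $y_{0,l}=0$. By (C4), the values change as these transitions prescribe. \qed
\end{proof}

\subsection{Proof of Hardness for Weak Separation}\label{app:weak}
By Lemma~\ref{lem:encounter}, it suffices to prove hardness of the existence of a covering clique. We describe a window system by saying which windows are admitted and which pairs of them are related. A window that is not admitted is related to none. Windows of cells are always related according to (C1)--(C5).

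We use Kleene's normal forms~\cite[Ch.~16]{Rogers}. Write $Y|r$ for the first $r$ values of $Y\in\N^\N$. Every $\Sigma^1_1$ set has the form $\{z:\exists Y\,\forall r\ K(z,Y|r)\}$, and every $\Sigma^1_2$ set has the form
\begin{equation}\label{eq:kleene}
\{z:\exists X\,\forall Y\,\exists r\ K(z,X|r,Y|r)\},
\end{equation}
where $X,Y$ range over $\N^\N$ and $K$ is a recursive relation.

\begin{proof}[of Theorem~\ref{thm:main}, lower bound for $\PP_\ge$ and $T=\infty$]
Given $z$, let a machine guess $Y(0),Y(1),\dots$ in turn and block as soon as $K(z,Y|r)$ fails. It has an infinite run iff $z$ belongs to the given $\Sigma^1_1$ set. Admit the windows of its cells and the \emph{start window} $(-\frac12,\frac54)$, which is related in both directions to every admitted window. The windows of an infinite run cover $(1,\infty)$, so together with the start window they cover $J_\infty$. Conversely, a covering clique yields an infinite run by Lemma~\ref{lem:runs}. \qed
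\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, lower bound for $\PP_\ge$ and $T=1$]
Take a deterministic machine without guesses and add an idle loop at its halting state. Call a cell $(n,l,e,y)$ \emph{final} if $l=k$ and $e$ is this loop. Use the system of the previous proof, but apply $\kappa$ to all endpoints, except that a final cell $c$ receives the endpoints $\kappa(n)$ and $1+\delta(c)$. The start window becomes $(-1,\frac59)$. All lengths are at most $2$, and a window still determines its cell.

If the machine halts, follow its run up to and including the first idle step. The last cell of this finite run is final. Its cells and the start window give a finite clique that covers $[0,1]$.

Conversely, let a clique cover $[0,1]$. Suppose that the addresses $1,\dots,N$ occur and that none of these cells is final. The point $\kappa(N+\frac32)\ge\frac35$ lies neither in their windows nor in the start window. A cell covering it has address at most $N+\frac32$, so by $(\ast)$ the address $N+1$ occurs. If this continued for all $N$, then by $(\ast)$ the clique would have no final cell, and the time $1$ would be uncovered. So for some $N$ the addresses $1,\dots,N$ occur and the cell at $N$ is final. By (C1) and (C3), $N=k(\tau+1)$ for some $\tau$, and these cells describe a path $e_0,\dots,e_\tau$ from the initial state. Since there are no guesses, (C1) and (C4) show that the values are natural numbers and that $e_0,\dots,e_{\tau-1}$ is a run. It ends in the source of $e_\tau$, which is the halting state. \qed
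\end{proof}
The last proof applies verbatim when its windows are read as closed intervals.

\subsection{Proof of Hardness for Strict Separation}
Every $y\in[0,1)$ has exactly one binary expansion with infinitely many zeros, which we call its \emph{standard expansion}. Every binary sequence with infinitely many zeros arises in this way.

\begin{proof}[of Theorem~\ref{thm:main}, lower bounds for $\PP_>$]
Let $T=\infty$ first, and fix a machine. Admit the windows of its cells and all \emph{probes}, by which we mean windows $[a,b]$ with $0\le a<b<1$. For a probe put $q=1/(b-a)$ and $m=aq$. Any two probes are related. A probe and a cell $(n,l,e,y)$ are related, in either order, iff
\begin{enumerate}
\item[(P1)] neither $q$ nor $m+1$ lies in $(n,n+1)$, and
\item[(P2)] if $l=1$ and $e$ prints, then $y\ne q^2+m$.
\end{enumerate}
By Lemma~\ref{lem:runs}, the cells of a covering clique are those of an infinite run. The closed windows of such a run cover exactly $[1,\infty)$. A probe satisfies (P1) for all cells of the run iff it is a \emph{grid interval} $[\frac mq,\frac{m+1}q]$ with integers $0\le m\le q-2$. Distinct grid intervals have distinct \emph{codes} $q^2+m$, and (P2) says that the run never prints the code. Hence:
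\begin{quote}
$(\ast\ast)$\ A covering clique exists iff the machine has an infinite run such that the grid intervals whose codes it never prints cover $[0,1)$.
\end{quote}

For a finite sequence $s=(s_0,\dots,s_{r-1})$ of natural numbers, let $v_s$ be the binary word $1^{s_0}0\cdots1^{s_{r-1}}0$. Let $Q_s$ be the set of numbers in $[0,1)$ whose standard expansion begins with $v_s$. It is a dyadic interval, closed on the left and open on the right. The map $Y\mapsto0.1^{Y(0)}01^{Y(1)}0\cdots$ is a bijection from $\N^\N$ to $[0,1)$, and it sends $Y$ into $Q_s$ iff $s$ is an initial segment of $Y$. Given $z$ and $X\in\N^\N$, call $s$ \emph{good} if $K(z,X|r,s)$ holds, where $r$ is the length of $s$. Let $U_X$ be the union of the $Q_s$ with $s$ good. Then $z$ lies in the set~\eqref{eq:kleene} iff $U_X=[0,1)$ for some $X$.

Construct a machine that works in rounds $q=1,2,\dots$. In round $q$ it guesses and stores $X(q-1)$. Then, for each $m$ with $0\le m\le q-2$, it checks whether there is a good $s$ with
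\[
|v_s|\le q\qquad\text{and}\qquad[\tfrac mq,\tfrac{m+1}q]\subseteq Q_s.
\]
If there is none, it prints $q^2+m$. Only finitely many $s$ have to be tried, and each has length at most $q$. So the check is computable from $X|q$, and every round terminates. Every infinite run thus guesses some $X\in\N^\N$, and every $X$ is guessed by some infinite run.

For a run that guesses $X$, the grid intervals with unprinted codes are contained in $U_X$. They also cover $U_X$. Indeed, let $y\in Q_s$ with $s$ good, let $q\ge|v_s|$ be a sufficiently large power of $2$, and put $m=\lfloor qy\rfloor$. Then $y\in[\frac mq,\frac{m+1}q]\subseteq Q_s$, so the code of this interval is not printed. By $(\ast\ast)$, a covering clique exists iff $z$ lies in~\eqref{eq:kleene}.

For $T=1$, apply the increasing bijection $\kappa:[0,\infty)\to[0,1)$ to all windows. Add the window $[1,2]$, related in both directions to every admitted window. A clique of the new system can cover $[0,1]$ iff a clique of the old one can cover $[0,\infty)$. Lemma~\ref{lem:encounter} completes both reductions. \qed
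\end{proof}

\section{Proofs of the Lower Bounds for Point Collisions}\label{app:points}
\begin{proof}[of Lemma~\ref{lem:collision}]
Let the unknowns be $f_1,\dots,f_r$. The map $\beta(a,s)=(a-1+\kappa(s))/r$ is a semialgebraic bijection from $\{1,\dots,r\}\times[0,\infty)$ to $[0,1)$. We use aircraft with $\omega=0$ and trajectories
\[
t\mapsto(t-m)\,u_{\varepsilon\lambda}\qquad(m\in J_T,\ \lambda>0,\ \varepsilon=\pm1).
\]
The initial state determines $m,\lambda,\varepsilon$ semialgebraically, and the initial position has norm $m$. The \emph{label} of the aircraft is $\ell=\lambda-1/\lambda$. Every real is the label for exactly one $\lambda>0$. Let $\CC(i,j)$ state that
\begin{itemize}
\item both aircraft have this form,
\item if $i\ne j$ and $m(i)=m(j)$, they have the same $\lambda$ and opposite $\varepsilon$, and
\item for each condition $\Phi$ of the system, with indices $a,b$: if $m(i)=\beta(a,s)$ and $m(j)=\beta(b,s')$, then $\Phi(s,\ell(i),s',\ell(j))$.
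\end{itemize}
Consider distinct aircraft of a compatible fleet. If their velocities agree, then $m(i)\ne m(j)$ and they never meet. Otherwise their velocities are linearly independent, being distinct unit vectors with positive first coordinates. In both cases, they meet at time $t$ iff $t=m(i)=m(j)$.

A countermodel therefore contains aircraft for every $m\in[0,1)$, and aircraft with the same $m$ have the same label. Defining $f_a(s)$ as the label at $m=\beta(a,s)$ gives a solution. Conversely, given a solution, take two aircraft with $\varepsilon=\pm1$ for each $m\in J_T$. Give them the label $f_a(s)$ if $m=\beta(a,s)$, and the label $0$ if $m\ge1$. This fleet is a countermodel. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pair}]
Let $I=[0,1)$. Define $D(y)=2y$ for $y<\frac12$ and $D(y)=2y-1$ otherwise. For $y\in I$, let $y[0],y[1],\dots$ be the digits of its standard expansion, so $y[n]=1$ iff $D^n(y)\ge\frac12$. For $r\ge1$, define the injection $\langle\cdot\rangle:I^r\to I$ by
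\[
\langle y_0,\dots,y_{r-1}\rangle[rn+b]=y_b[n]\qquad(n\in\N,\ 0\le b<r).
\]
This is well defined because the interleaved sequence has infinitely many zeros.

A \emph{map} is an unknown that is required to have its values in $I$, and whose values at arguments $s\ge1$ we ignore. Any semialgebraic requirement on two function values and their arguments is a condition of a pair system. Guards such as $s'=s$ or $s'=s+1$ are part of $\Phi$.

\smallskip\noindent\emph{Step 1: Digit equations.}
Let $f,g,h$ be maps and let $a\ge1$ and $b\ge0$ be integers. We express
\begin{equation}\label{eq:digit}
h(y)[an+b]=f(g(y))[n]\qquad\text{for all }y\in I,\ n\in\N.
\end{equation}
Take new unknowns $F,G,H$ and impose the following eight conditions, each of which involves two function values.
\begin{itemize}
\item For $s<1$: $F(s)=f(s)$; \ $H(s)=D^b(h(s))$; \ $|G(s)|=1+g(s)$.
\item For all $s$: $F(s+1)=D(F(s))$; \ $H(s+1)=D^a(H(s))$; \ $|G(s+1)|=|G(s)|+1$.
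\item For all $s$: $G(s)>0$ iff $H(s)\ge\frac12$.
\item For all $s,s'$ with $|G(s)|=1+s'$: $G(s)>0$ iff $F(s')\ge\frac12$.
\end{itemize}
The first seven conditions have exactly one solution $F,G,H$. For $n\in\N$ and $y\in I$, it is given by
\[
F(n+y)=D^n(f(y)),\quad H(n+y)=D^{an+b}(h(y)),\quad|G(n+y)|=1+n+g(y),
\]
with $G(n+y)>0$ iff $h(y)[an+b]=1$. For $s=n+y$, the last condition applies exactly to $s'=n+g(y)$, and $F(s')\ge\frac12$ iff $f(g(y))[n]=1$. So the eight conditions can be satisfied iff~\eqref{eq:digit} holds.

With $a=1$ and $b=0$, equation~\eqref{eq:digit} says that $h=f\circ g$. With $g$ constrained to be the identity on $I$, with $a=r$, and with one equation for each $b<r$, we can say that $h(y)=\langle f_0(y),\dots,f_{r-1}(y)\rangle$ for all $y\in I$. Thus composition and pointwise interleaving of maps are expressible.

\smallskip\noindent\emph{Step 2: Enumerating tuples.}
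Fix $N\ge1$. For each $b<N$, take an unknown $\pi_b$ with values in $[0,1]$ and require
\[
2\pi_b(s)=s[b]+\pi_b(s')\qquad\text{whenever }s<1\text{ and }s'=D^N(s).
\]
This is semialgebraic, since $b$ and $N$ are fixed. Iterating the equation and using boundedness shows that its only solution on $I$ is $\pi_b(y)=\sum_{n\ge0}y[Nn+b]\,2^{-n-1}$. Let $V_b$ be a map with $V_b(y)=\pi_b(y)$ if $\pi_b(y)<1$, and $V_b(y)=0$ otherwise. Then $V_b(\langle y_0,\dots,y_{N-1}\rangle)=y_b$. Hence $(V_0,\dots,V_{N-1})$ maps $I$ onto $I^N$.

\smallskip\noindent\emph{Step 3: Terms.}
Skolemize the given sentence. Replace each relation symbol other than $<$ by a comparison $g(\bar v)<g'(\bar v)$ of two new function symbols. Replace constants by unary function symbols that are axiomatized to be constant, and express equality by means of $<$. These steps preserve the existence of a model on $(I,<)$, and its nonexistence. The result is a sentence $\forall v_0\dots v_{N-1}\ \theta$, where $\theta$ is a Boolean combination of atoms $\tau_a<\tau'_a$ for $a=1,\dots,M$.

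For each function symbol $g$, of arity $r$, take a map $\hat g$. It represents the interpretation $g(y_0,\dots,y_{r-1})=\hat g(\langle y_0,\dots,y_{r-1}\rangle)$. Since interleaving is injective, every interpretation is represented by some map. For each subterm $\tau$ of $\theta$, take a map $V_\tau$. For the variable $v_b$ this is $V_b$ from Step~2. For $\tau=g(\sigma_0,\dots,\sigma_{r-1})$, use Step~1 and an auxiliary map to require
\[
V_\tau(y)=\hat g\bigl(\langle V_{\sigma_0}(y),\dots,V_{\sigma_{r-1}}(y)\rangle\bigr)\qquad(y\in I).
\]
For every choice of the maps $\hat g$, the conditions so far can be satisfied. They force $V_\tau(y)$ to be the value of $\tau$ under the assignment $v_b\mapsto V_b(y)$.

\smallskip\noindent\emph{Step 4: Truth of $\theta$.}
For each atom take an unknown $L_a$ and impose, for $s<1$, the two conditions
\[
|L_a(s)|=1+V_{\tau_a}(s),\qquad L_a(s)>0\ \leftrightarrow\ |L_a(s)|<1+V_{\tau'_a}(s).
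\]
They determine $L_a$ on $I$, and its sign records the truth value of the atom. Finally, take an unknown $Z$ whose values lie in the finite set of integers that code, in binary, the truth assignments to the $M$ atoms that satisfy $\theta$. For each $a$ and $s<1$, require that bit $a$ of $Z(s)$ is $1$ iff $L_a(s)>0$. Such a $Z$ exists iff $\theta$ holds under the assignment $v_b\mapsto V_b(y)$ for every $y\in I$. By Step~2, these are all assignments. So the system has a solution iff the sentence has a model on $(I,<)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, lower bounds for $\PP_{\ne}$]
By Lemmas~\ref{lem:collision} and~\ref{lem:pair}, it suffices to recall why having a model on $([0,1),<)$ is $\Sigma^2_1$-hard. Let $\theta_0$ say that the elements other than the least one form an ordered field under $<$ and new symbols $0,1,+,\cdot$. Let it also say that, in this field, a predicate $\mathit{Nat}$ holds of $0$ and of no other $y<1$, and that $\mathit{Nat}(y)\leftrightarrow\mathit{Nat}(y+1)$ for all $y\ge0$.

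The sentence $\theta_0$ has a model on $([0,1),<)$. In every such model the field is Dedekind complete, so with $\mathit{Nat}$ it is isomorphic to $(\R,+,\cdot,<,\N)$. This structure interprets standard second-order arithmetic, with $X\subseteq\N$ coded by $\sum_{n\in X}2\cdot3^{-n-1}$. Given a $\Sigma^2_1$ statement, translate its second-order part accordingly and replace its existentially quantified sets of reals by new predicate symbols. The conjunction of the result with $\theta_0$ has a model on $([0,1),<)$ iff the statement is true. \qed
\end{proof}

\section{Proofs for Axiomatization and Restricted Fleets}
\begin{proof}[of Corollary~\ref{cor:oracle}]
Each of $\Sigma^0_1$, $\Sigma^1_1$, $\Sigma^1_2$ and $\Sigma^2_1$ contains the recursively enumerable sets. Each is closed under computable preimages, finite unions and intersections, existential number quantifiers and bounded universal number quantifiers. So if $O$ is $\Sigma^a_b$, then so is the set of formulas derivable from $O$. By soundness and the assumed completeness, a $\Pi^a_b$-complete set would be $\Sigma^a_b$. Diagonalization against a universal $\Sigma^a_b$ set shows that this is impossible.

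Claim~1 is the case $O=\emptyset$. For claim~2, true second-order arithmetic is $\Sigma^2_1$: a sentence is true iff it belongs to some set of formulas with real parameters that obeys the inductive clauses for truth. A \dl formula has finitely many real variables, and a terminating run of one of its programs is a finite sequence of continuous functions, which a real can code. Writing out the semantics therefore translates its validity effectively into a sentence of second-order arithmetic. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:ch}]
We use a characterization that goes back to Sierpi\'nski~\cite{Sierpinski}. The continuum hypothesis holds iff there is $g:\R\times\N\to\R$ such that
\begin{equation}\label{eq:ch}
\forall y,y'\in\R\ \exists n\in\N\quad\bigl(y=g(y',n)\ \vee\ y'=g(y,n)\bigr).
\end{equation}
Indeed, given a well-order of $\R$ of type $\omega_1$, let $g(y,\cdot)$ enumerate $y$ and its predecessors. If instead $|\R|>\aleph_1$, take $Y\subseteq\R$ of size $\aleph_1$ and $y'\notin g(Y\times\N)$. Then~\eqref{eq:ch} would put $Y$ inside the countable set $g(\{y'\}\times\N)$.

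Apply Lemmas~\ref{lem:pair} and~\ref{lem:collision} to the conjunction of $\theta_0$ from Appendix~\ref{app:points} with~\eqref{eq:ch}, read in the field of $\theta_0$. The resulting formula has a countermodel iff the continuum hypothesis holds. All these arguments take place in ZFC. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
For straight $\CC$ and fixed $n$, the existence of a countermodel with $n$ aircraft is a sentence of real arithmetic. So validity over finite fleets is $\Pi^0_1$, and it is decidable whenever the size of a smallest finite countermodel has a computable bound.
\begin{enumerate}
\item The halting reduction in Appendix~\ref{app:weak} works for open and for closed windows. It gives a finite countermodel if the machine halts and no countermodel otherwise. This proves $\Pi^0_1$-hardness in the two stated cases and excludes a computable bound.

In the other cases, a finite countermodel contains one with two aircraft. For $\PP_{\ne}$, some pair meets at two different times, so its trajectories coincide. For $T=\infty$, some pair is in conflict at arbitrarily late times. Its velocities then agree, so its distance is constant and it is always in conflict.

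\item Cover $[-B,B]^2\times[-1,1]^2$ by $256B^2$ cubes of side $\frac12$. In a compatible fleet with more aircraft than that, two have their initial position and velocity in the same cube. For $t\in[0,1]$, their positions differ by at most $1$ in each coordinate. Their distance is thus at most $\sqrt2<2$, and these two aircraft already form a countermodel. \qed
\end{enumerate}
\end{proof}

\end{document}
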